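\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\W}{\mathbf W}
\newcommand{\cS}{\mathcal S}
\newcommand{\VS}{\mathrm{VS}}
\newcommand{\CS}{\mathrm{CoVS}}
\newcommand{\Scl}{S^{\mathrm{cl}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Span}{\operatorname{Span}}

\title{Generalized Sobol sensitivity indices for dependent variables: attainable values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the inputs of a model are dependent, each generalized Sobol index is the sum of a variance part and a covariance part. Chastaing, Gamboa and Prieur left open what can be concluded from this splitting. In this paper, we determine the values that it can take. Under their assumptions on the inputs, the normalized covariance matrix of the hierarchically orthogonal components can be any symmetric matrix that sums to one, vanishes on strictly nested pairs, and is positive definite on its support. We deduce the exact bounds that this matrix places on the variance explained by a group of inputs. With three or more inputs, and up to boundary cases, the first order values obey no constraint other than the Cauchy--Schwarz inequality, already for Gaussian inputs and cubic models. Lastly, for a fixed number $p$ of inputs and models of interaction order $d<p$, the largest variance part of an index of order $k\le d$ has exact order $M^{-(d-k+1)}$, where $M$ is the constant in their condition on the density.
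\end{abstract}

\section{Introduction}

Variance-based sensitivity analysis ranks the inputs of a model $Y=\eta(X_1,\dots,X_p)$ by their shares in the variance of $Y$. For independent inputs, the Hoeffding decomposition~\cite{hoeffding} is orthogonal, and the Sobol indices~\cite{sobol} form a probability vector. The user therefore knows on which scale an index has to be read.

For dependent inputs, Stone~\cite{stone} and Hooker~\cite{hooker} replace orthogonality by hierarchical orthogonality. Chastaing, Gamboa and Prieur~\cite{cgp12} obtain the resulting decomposition under a lower bound on the joint density, and use it to define generalized Sobol indices. In~\cite{cgp15}, the same authors estimate these indices by a hierarchically orthogonal Gram--Schmidt (HOGS) procedure. They note that the indices sum to one, but may be negative or large. To interpret them, they split a first order index into a variance part $\VS_i$ and a covariance part $\CS_i$, in the spirit of Li \textit{et al.}~\cite{li}, and they distinguish five cases. They state as an open problem the impact of this splitting on the conclusions of a sensitivity analysis.

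The later literature mostly deals with existence and computation. Rahman~\cite{rahman} expands the components on polynomials, and Champion \textit{et al.}~\cite{champion} estimate them by boosting. Il Idrissi \textit{et al.}~\cite{idrissi} obtain the decomposition under conditions on angles between subspaces. Ferrere \textit{et al.}~\cite{ferrere} construct Riesz bases of the component spaces, and express the stability constant for two inputs through the maximal correlation. The difficulty of interpretation has led Owen and Prieur~\cite{owen} to advocate Shapley effects, and Hart and Gremaud~\cite{hart} to read total indices as approximation errors. To our knowledge, the set of possible values of the generalized indices has not been described. As for their size, the bound that follows from~\cite[Lemma~1]{cgp12} is of order $M^{-(2^p-2)}$, where $M$ is the constant in the density condition.

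The goal of this paper is to settle three precise forms of the interpretation problem. First, we ask which families of variance and covariance parts can occur. We show that the obvious constraints on the covariance matrix of the components are the only ones. Thus, no inequality can be added to the theory of~\cite{cgp12,cgp15} unless it follows from these constraints. Secondly, we ask what the splitting says about the variance removed by learning some inputs, and we give the exact interval. Thirdly, we ask how large the indices can be for a given $M$. For fixed $p$, we show that the exponent $2^p-2$ can be replaced by $p-1$, and we construct inputs showing that it cannot be lowered further.

Our first construction uses additive secret sharing, which is the standard way to realize a general access structure in cryptography~\cite{ito,benaloh}. Rauh~\cite{rauh} has used secret sharing in a similar spirit to study decompositions of mutual information. The additional work here is to satisfy the density condition while keeping the orthogonality relations and all covariances exact.

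The paper is organized as follows. Section~\ref{s2} recalls the decomposition and the indices. Section~\ref{s3} describes the attainable covariance matrices. Section~\ref{s4} draws the consequences for interpretation. Section~\ref{s5} is devoted to the dependence on $M$. The proofs are given in Appendix~\ref{app}.

\section{Generalized Sobol indices and their splitting}\label{s2}

\subsection{First settings}

Throughout, $p\ge2$, $[1:p]=\{1,\dots,p\}$, and $\cS$ is the collection of nonempty subsets of $[1:p]$. The symbol $\subset$ means strict inclusion, and $-u$ is the complement of $u$. Inner products and norms of random variables are those of $L^2$, and $V$ is the variance. Let $H_u$ be the space of square-integrable functions of $\X_u=(X_i)_{i\in u}$, and let
\[
H_u^0=\{h\in H_u:\ \E(h\mid \X_v)=0\ \text{ for all } v\subset u\}.
\]
The assumptions of~\cite{cgp12,cgp15} are
\begin{gather}
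\text{$\X$ has a density $p_{\X}$ with respect to a product of $\sigma$-finite measures,}\tag{C.1}\label{c1}\\
p_{\X}\ge M\,p_{\X_u}\,p_{\X_{-u}}\quad\text{a.e., for all $u\in\cS$ and some $0<M\le1$.}\tag{C.2}\label{c2}
\end{gather}

\begin{theorem}[{\cite[Theorem 1]{cgp12}}]\label{hofd}
Under \eqref{c1} and \eqref{c2}, every square-integrable $Y=\eta(\X)$ can be written in a unique way as $Y=\E(Y)+\sum_{u\in\cS}\eta_u$ with $\eta_u\in H_u^0$.
\end{theorem}

This is the hierarchically orthogonal functional decomposition (HOFD). We say that the model has \emph{order $d$} if $\eta_u=0$ whenever $|u|>d$. Models are always assumed to be nonconstant.

Most of our examples are built from a vector $\W=(W_1,\dots,W_p)$ with finitely many values. To obtain continuous inputs, we cut $[0,1]$ into intervals whose lengths are the probabilities of the values of $W_i$. Given $\W$, we draw the $X_i$ independently and uniformly in the corresponding intervals. We call the law of $\X$ a \emph{step copula}. It has uniform marginals and a piecewise constant density. This operation preserves \eqref{c2} with its constant. It also preserves the HOFD of a function $h$ of $\W$, because $\E(h\mid\X_u)=\E(h\mid\W_u)$. By the same identity, the theoretical HOGS spaces built from the step functions lie in the spaces $H_u^0$. So these examples involve no truncation error.

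\subsection{The covariance matrix of the components}

Define the \emph{component matrix} $\Gamma$ by $\Gamma_{uv}=\Cov(\eta_u,\eta_v)/V(Y)$, for $u,v\in\cS$. The generalized index $S_u$ and its two parts are
\[
\VS_u=\Gamma_{uu},\qquad \CS_u=\sum_{v\ne u}\Gamma_{uv},\qquad
S_u=\VS_u+\CS_u=\frac{\Cov(\eta_u,Y)}{V(Y)}.
\]
We also use
\[
\rho_u^2=\frac{S_u^2}{\VS_u},\qquad \Scl_u=\frac{V(\E(Y\mid\X_u))}{V(Y)},
\]
with $\rho_u^2=0$ if $\VS_u=0$. The first quantity is the squared correlation of $Y$ and $\eta_u$. The second is the closed Sobol index, that is, the expected fraction of the variance removed by learning $\X_u$.

\section{The attainable indices}\label{s3}

\begin{definition}
A symmetric matrix $\Gamma$ indexed by $\cS$ is \emph{admissible} if its entries sum to $1$, if $\Gamma_{uv}=0$ whenever $u\subset v$, and if it is positive definite once its zero rows and columns are deleted. We denote by $\lambda(\Gamma)$ the smallest eigenvalue of the correlation matrix associated with the remaining rows and columns.
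\end{definition}

Let $B_p$ be the number of partitions of $[1:p]$.

\begin{theorem}\label{universal}
A matrix $\Gamma$ is the component matrix of some model, with inputs satisfying \eqref{c1} and \eqref{c2}, if and only if it is admissible. In this case, the model can be taken to be a step function, and the input law to be a step copula satisfying \eqref{c2} with
\[
M=\frac{\lambda(\Gamma)}{2^{p+2}B_p}.
\]
\end{theorem}

Hence a table $(\VS_u,\CS_u)_{u\in\cS}$ occurs exactly when some admissible matrix has diagonal $(\VS_u)$ and row sums $(S_u)$. Two summaries of the table have an explicit range. Recall that a \emph{chain} is a family of sets totally ordered by inclusion.

\begin{corollary}\label{ranges}
Consider all models and all input laws satisfying \eqref{c1} and \eqref{c2}.
\begin{enumerate}
\item[(a)] The attainable vectors $(S_u)_{u\in\cS}$ are those with $\sum_uS_u=1$ and $0\le S_{[1:p]}<1$, together with the vector whose only nonzero entry is $S_{[1:p]}=1$.
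\item[(b)] The closure of the set of attainable vectors $(\rho_u^2)_{u\in\cS}$ is
\[
\Big\{x\in[0,1]^{\cS}:\ \sum_{u\in\mathcal C}x_u\le1\ \text{ for every chain }\mathcal C\subseteq\cS\Big\}.
\]
\end{enumerate}
\end{corollary}

The set in (b) is Stanley's chain polytope~\cite{stanley}. It appears because the normalized components form an orthonormal representation of a perfect graph, in the sense of Lov\'asz~\cite{lovasz,gls}. Our situation has the further constraint that $Y-\E(Y)$ is the sum of the components.

We now give the construction behind Theorem~\ref{universal}. The idea is to encode each component in such a way that $\X_u$ reveals it, while the shares held by a proper subvector of $\X_u$ are pure noise. Let $I$ be a set of $m$ indices, each with a label $u(a)\in\cS$. Let $R$ be a correlation matrix indexed by $I$, with smallest eigenvalue $\lambda>0$. Fix $0<\tau\le\lambda/(4m)$.

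\bigskip
\noindent\textbf{\emph{Sharing Procedure}}
\begin{enumerate}
\item \textbf{Random partition.} With probability $1-\tau$, let $\pi$ be the partition of $[1:p]$ with one block. Otherwise, draw $\pi$ uniformly among all partitions. Write $a\sim_\pi b$ if $a=b$, or if $u(a)\cup u(b)$ lies in a block of $\pi$. This is an equivalence relation on $I$. Set $\beta_{ab}=\mathbb P(a\sim_\pi b)$.

\item \textbf{Calibration.} Cut $\mathbb R$ into $N$ intervals of equal standard Gaussian measure, and let $j(z)\in\mathbb Z/N\mathbb Z$ be the number of the interval containing $z$. For a standard Gaussian variable $G$, let $\psi(G)$ be $\E(G\mid j(G))$ divided by its norm. Take $N$ so large that $\|\psi(G)-G\|\le\tau/2$. Let $\varphi(r)=\E(\psi(G)\psi(G'))$, where $(G,G')$ is a standard Gaussian pair with correlation $r$. Choose a symmetric matrix $C$ with unit diagonal such that
\[
\beta_{ab}\,\varphi(C_{ab})=R_{ab},\qquad\text{and}\qquad C_{ab}=0\ \text{ whenever } R_{ab}=0.
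\]

\item \textbf{Secrets.} Let $C^\pi$ be obtained from $C$ by setting to zero the entries with $a\not\sim_\pi b$. Given $\pi$, draw $Z\sim N(0,C^\pi)$. Set $J_a=j(Z_a)$ and $\zeta_a=\psi(Z_a)$.

\item \textbf{Shares.} Independently for each $a$, draw $(W_{a,i})_{i\in u(a)}$ uniformly among the tuples of elements of $\mathbb Z/N\mathbb Z$ with sum $J_a$. The $i$th input is $W_i=(W_{a,i})_{a:\,i\in u(a)}$.
\end{enumerate}

For $A\subseteq[1:p]$, write $I_A=\{a\in I: u(a)\subseteq A\}$.

\begin{lemma}\label{sharing}
The procedure is well defined, and it has the following properties.
\begin{enumerate}
\item[(i)] The law of $\W$ satisfies \eqref{c2} with $M=\tau/B_p$.
\item[(ii)] Each $\zeta_a$ is a centered function of $\W_{u(a)}$, and $(\zeta_a)_{a\in I}$ has covariance matrix $R$.
\item[(iii)] If $R_{ab}=0$ for all $b$ with $u(b)\subset u(a)$, then $\zeta_a\in H^0_{u(a)}$.
\item[(iv)] Fix $R$, $A$ and $t\in\mathbb R^I$, and let $Y=\sum_at_a\zeta_a$. As $\tau\to0$, the distance between $\E(Y\mid\W_A)$ and the orthogonal projection of $Y$ onto $\Span\{\zeta_a:a\in I_A\}$ tends to $0$.
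\end{enumerate}
\end{lemma}

\section{What the splitting says about the explained variance}\label{s4}

For $\mathcal F\subseteq\cS$, let $r(\mathcal F)$ be the fraction of $V(Y)$ explained by the linear regression of $Y$ on $(\eta_u)_{u\in\mathcal F}$. It depends only on $\Gamma$. Indeed, after the zero components are discarded, $r(\mathcal F)=s^{\top}\Gamma_{\mathcal F}^{-1}s$, where $s=(S_u)_{u\in\mathcal F}$ and $\Gamma_{\mathcal F}$ is the corresponding principal submatrix.

\begin{theorem}\label{interval}
Let $\emptyset\ne A\subset[1:p]$. Under \eqref{c1} and \eqref{c2},
\[
r(\{u\in\cS:u\subseteq A\})\ \le\ \Scl_A\ \le\ 1-r(\{u\in\cS:u\supset A\}).
\]
For every admissible $\Gamma$, the values of $\Scl_A$ are dense in this interval, as the model and the input law range over those that satisfy \eqref{c1}--\eqref{c2} and have component matrix $\Gamma$.
\end{theorem}

For one input, the lower bound is $\rho_i^2\le\Scl_i$, which is the Cauchy--Schwarz inequality. The next result shows that nothing more can be deduced from the first order values, even for simple models. We use cubic polynomials of Gaussian inputs, the class of the second test case of~\cite{cgp15}. Correlated Gaussian inputs do not satisfy \eqref{c2}. As in~\cite{cgp15}, the indices then refer to the unique HOFD whose components are polynomials.

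\begin{theorem}\label{gauss}
Let $p\ge3$. For $i\in[1:p]$, let $v_i>0$, $s_i\in\mathbb R$ and $c_i$ satisfy $s_i^2/v_i<c_i<1$. Assume that $c_1,c_2,c_3$ are distinct. Then there exist a nondegenerate Gaussian vector $\X$ and a polynomial model of order $2$ and degree at most $3$ such that
\[
\VS_i=v_i,\qquad S_i=s_i,\qquad \Scl_i=c_i,\qquad i\in[1:p].
\]
\end{theorem}

The covariance matrix produced by the proof is close to singular. We make no claim about weakly correlated Gaussian inputs.

\paragraph{Interpretation.}
The five cases of~\cite{cgp15} compare the sign and the size of $\CS_i$ with $\VS_i$. If influence is understood as explained variance, Theorem~\ref{gauss} shows that the relevant summary of the pair is instead $\rho_i^2$.
\begin{itemize}
\item When $\CS_i\ge0$, as in Cases (1) and (2), we have $\Scl_i\ge\rho_i^2\ge S_i$. The index is then a guaranteed lower bound. The covariance part is never large in these cases, since $\CS_i\le\sqrt{\VS_i}-\VS_i\le1/4$.
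\item When $\CS_i<0<S_i$, as in Case (3), this guarantee is lost. The values $\VS_i=100$ and $\CS_i=-99$ give $S_i=1$, and they are compatible with $\Scl_i=0.02$.
\item A negative index, as in Case (4), does not indicate a weak input. The values $\VS_i=1$ and $\CS_i=-1.99$ are attainable, and they force $\Scl_i>0.98$.
\item An exact compensation $\CS_i=-\VS_i\neq0$, as in Case (5), is compatible with every value of $\Scl_i$ in $(0,1)$.
\end{itemize}
Moreover, for $p\ge3$, any first order table with $S_i^2<\VS_i$ for all $i$ is compatible with every strict ranking of the inputs by $\Scl_i$.

\section{The size of the indices under Condition (C.2)}\label{s5}

We now fix the constant in \eqref{c2}. For $1\le|u|\le d\le p-1$, let $K_{u,d}(M)$ be the supremum of $\VS_u$ over all models of order $d$ and all laws satisfying \eqref{c1} and \eqref{c2} with constant $M$. The supremum over unrestricted models is $K_{u,p-1}(M)$, because deleting $\eta_{[1:p]}$ can only lower $V(Y)$.

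\begin{theorem}\label{size}
For $1\le|u|\le d\le p-1$ and $0<M\le1$,
\[
\left(\frac{1}{6\cdot2^{p^2}M}\right)^{d-|u|+1}\le K_{u,d}(M)\le\left(\frac{4^p}{M}\right)^{d-|u|+1}.
\]
The lower bound holds for a step function model on a step copula.
\end{theorem}

The upper bound comes from applying the basic inequality of~\cite{stone,cgp12} once per interaction order, instead of once per component. The main point is the lower bound, which shows that each order does cost a factor $1/M$.

The theorem gives the optimal exponent in the stability inequality on which the theory rests. For models of order $d\le p-1$, Lemma~1 of~\cite{cgp12} yields
\[
V(Y)\ge c_p\,M^{e}\sum_{u\in\cS}V(\eta_u),\qquad e=\sum_{k=1}^d\binom pk,
\]
with $c_p>0$ depending only on $p$. By Theorem~\ref{size}, such an inequality holds with $e=d$ and with no smaller exponent. For $p=8$ and $d=2$, the dimensions of the tank example in~\cite{cgp15}, the exponent $36$ becomes $2$.

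The number $K_{u,d}(M)$ determines the whole region in which the five cases are drawn. The reason is the classical fact that two quadratic forms map a circle to an ellipse.

\begin{proposition}\label{ellipse}
Suppose that $K=K_{u,d}(M)>1$. Over the models and laws that define $K$, the closure of the set of pairs $(\VS_u,\CS_u)$ is the filled ellipse
\[
\CS_u^2\le(K-1)\big(\VS_u-(\VS_u+\CS_u)^2\big).
\]
In particular, the infimum and the supremum of $S_u$ are $(1-\sqrt K)/2$ and $(1+\sqrt K)/2$.
\end{proposition}

For instance, with $p\ge3$ fixed and $d=2$, the most negative first order index has exact order $-1/M$ as $M\to0$. The same examples limit any quantitative version of the consistency result of~\cite{cgp15} for the indices.

\begin{corollary}\label{sample}
Let $\kappa$ be the lower bound in Theorem~\ref{size}, and suppose that $\kappa\ge4$. There exist a step copula satisfying \eqref{c2} with constant $M$ and two models of order $d$, with variances in $[1/4,9/4]$, that have the following property. Suppose that $n\le\sigma^2\kappa$ independent copies of $(\X,\eta(\X)+\varepsilon)$ are observed, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $\X$. Then, for one of the two models, any given estimator of the index $S_u$ of $\eta$ is wrong by at least $1/2$ with probability at least $1/4$.
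\end{corollary}

\section{Conclusions and perspectives}

Under \eqref{c1} and \eqref{c2}, hierarchical orthogonality and linear independence are the only restrictions on the covariances of the HOFD components. In practice, this suggests reporting $S_i^2/\VS_i$ together with $S_i$. It needs no further model run, and for $p\ge3$ it is the best general lower bound on $\Scl_i$ that the first order table provides.

Two questions remain. The constants in Theorem~\ref{size} are far apart when $p$ grows, and we have only identified the exponent of $M$. Also, Theorem~\ref{gauss} concerns first order values, and we do not know which full component matrices arise from Gaussian inputs.

\appendix
\section{Proofs}\label{app}

\subsection{Preliminary results}

\begin{proof}[Proof of Lemma \ref{sharing}]
We first check that $C$ exists and is positive definite. Set $\bar R_{ab}=R_{ab}/\beta_{ab}$. As $\beta_{ab}\ge1-\tau$ and $\tau\le1/4$, we have $|\bar R_{ab}-R_{ab}|\le2\tau$. Since $2m\tau<\lambda$, the matrix $\bar R$ is positive definite. It has unit diagonal, so its entries lie in $[-1,1]$.

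The function $\psi$ is odd a.e.\ and has unit norm. By its Hermite expansion, $\varphi$ is continuous on $[-1,1]$, with $\varphi(0)=0$ and $\varphi(\pm1)=\pm1$. So the entries $C_{ab}$ can be chosen as required. Further, $|\varphi(r)-r|\le2\|\psi(G)-G\|\le\tau$ for all $r$. Therefore
\begin{equation}\label{close}
|C_{ab}-R_{ab}|\le3\tau.
\end{equation}
As $3m\tau<\lambda$, $C$ is positive definite. So is $C^\pi$, which is block diagonal with blocks that are principal submatrices of $C$.

We record a basic property of the shares. If $a\notin I_A$, the shares $(W_{a,i})_{i\in u(a)\cap A}$ are independent and uniform, whatever the value of $J_a$. Hence the law of $\W_A$ given $(\pi,Z)$ depends only on $(J_a)_{a\in I_A}$. This vector is itself a function of $\W_A$. Thus, for every integrable function $D$ of $(\pi,Z)$,
\begin{equation}\label{know}
\E(D\mid\W_A)=\E\big(D\mid (J_a)_{a\in I_A}\big).
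\end{equation}

(i) Let $Q^\pi$ be the law of $\W$ given $\pi$. Let $Q$ be this law for the one-block partition, and $Q_B$ its marginal on $B$. Given $\pi$, the vectors $(Z_a)_{a\in I_B}$, $B\in\pi$, are independent, and each has the same law as for the one-block partition. For every remaining index $a$, the secret $J_a$ is uniform and independent of all other secrets. Its shares are then independent and uniform. It follows that
\[
Q^\pi=\bigotimes_{B\in\pi}Q_B.
\]
The law $P$ of $\W$ is a mixture of the $Q^\pi$, each with weight at least $\tau/B_p$. So $Q^\pi\le(B_p/\tau)P$ for all $\pi$. The product of the $A$-marginal of $Q^{\pi}$ and the $(-A)$-marginal of $Q^{\pi'}$ is $Q^{\pi''}$, where $\pi''$ consists of the traces of $\pi$ on $A$ and of $\pi'$ on $-A$. Hence $P_A\otimes P_{-A}$ is a convex combination of the $Q^{\pi''}$, and it is at most $(B_p/\tau)P$.

(ii) The variable $\zeta_a$ is a function of $J_a=\sum_{i\in u(a)}W_{a,i}$. Given $\pi$, it is centered, and $\E(\zeta_a\zeta_b\mid\pi)=\varphi(C^\pi_{ab})$. Averaging over $\pi$ gives $\E(\zeta_a\zeta_b)=\beta_{ab}\varphi(C_{ab})=R_{ab}$.

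(iii) Let $A\subset u(a)$. For $b\in I_A$, we have $C^\pi_{ab}=0$ for every $\pi$. So, given $\pi$, $Z_a$ is independent of $(Z_b)_{b\in I_A}$. Hence $\E(\zeta_a\mid\pi,(Z_b)_{b\in I_A})=0$, and \eqref{know} gives $\E(\zeta_a\mid\W_A)=0$.

(iv) The difference between $Y$ and its projection is $D=\sum_ay_a\zeta_a$, where $y$ does not depend on $\tau$ and $(Ry)_{I_A}=0$. We have to show that $\|\E(D\mid\W_A)\|\to0$. By \eqref{know} and Jensen's inequality,
\[
\|\E(D\mid\W_A)\|\le\frac\tau2\sum_a|y_a|+\Big\|\E\Big(\sum_ay_aZ_a\ \Big|\ \pi,(Z_b)_{b\in I_A}\Big)\Big\|.
\]
Separating the one-block partition from the others, the square of the last term is at most
\[
(Cy)_{I_A}^\top\,C_{I_A}^{-1}\,(Cy)_{I_A}+\tau\Big(\sum_a|y_a|\Big)^2.
\]
This tends to $0$ by \eqref{close}.
\end{proof}

The second lemma is the source of the lower bound in Theorem~\ref{size}. We append an input that almost always equals the current output, and we subtract it from the model. The old components survive, while the variance of the output becomes small. The obstacle is that \eqref{c2} forces the new input to be wrong under the measures $p_{\X_u}p_{\X_{-u}}$, where the output may be large. So we first modify the output to make it small there.

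\begin{lemma}\label{amplify}
Let $\W=(W_1,\dots,W_n)$, $n\ge1$, take finitely many values and satisfy \eqref{c2} with constant $M$. Let $f(\W)$ be a model, and let $\emptyset\ne u\subseteq[1:n]$ be such that its variance part $v=\VS_u$ is positive. Then there exist $n+1$ inputs with finitely many values, satisfying \eqref{c2} with constant $M/2^{n+1}$, and a model of order $n$ on these inputs with $\VS_u\ge v/(6M)$.
\end{lemma}

\begin{proof}
We may assume that $\E(f)=0$ and $\E(f^2)=1$.

\emph{Step 1: modification of the output.} Take an integer $N\ge2/M$. Let $\mathbf U\in(\mathbb Z/N\mathbb Z)^n$ be independent of $\W$. With probability $1/2$ it is uniform, and with probability $1/2$ it is uniform among the tuples with sum zero. Let $F$ be the indicator of $\{\sum_iU_i=0\}$, and let $\alpha=\E(F)\ge1/2$. For $A\subset[1:n]$, the vector $\mathbf U_A$ is uniform and independent of $F$.

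Consider the inputs $\tilde W_i=(W_i,U_i)$. Let $q$ be their joint mass function, with marginals $q_A$. The law of $\mathbf U$ is at least half the uniform law, so $q$ satisfies \eqref{c2} with constant $M/2$. Set $g=fF/\alpha$.

The components of $f$ remain hierarchically orthogonal for the new inputs, because $\mathbf U$ is independent of $\W$. For $A\subset[1:n]$, $F$ is independent of $(\W,\mathbf U_A)$. Hence $g-f=f\cdot(F/\alpha-1)$ belongs to $H^0_{[1:n]}$, and it is orthogonal to every function of $\W$. Consequently $V(g_u)\ge v$, including when $u=[1:n]$.

We claim that
\begin{equation}\label{split}
\sum_w g(w)^2\,q_A(w_A)\,q_{-A}(w_{-A})\le2\qquad\text{for all }A\subset[1:n].
\end{equation}
For $A=\emptyset$, the sum is $\E(g^2)=1/\alpha\le2$. For $A\ne\emptyset$, under $q_Aq_{-A}$, the vector $\mathbf U$ is uniform and independent of $\W$, and $f^2$ has mean at most $1/M$ by \eqref{c2}. The sum is then at most $4/(NM)\le2$.

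\emph{Step 2: the new input.} Set $M'=M/2^{n+1}$. Consider the compact convex set of mass functions $\mu(w,z)$, with $z$ in the range of $g$, whose $w$-marginal is $q$. Write $\mu_A(w_A,z)$ for the marginal on $(w_A,z)$, and define
\[
T\mu(w,z)=\Big(q(w)-M'\!\!\sum_{A\subset[1:n]}\!\!q_A(w_A)q_{-A}(w_{-A})\Big)\mathbf 1_{\{z=g(w)\}}
+M'\!\!\sum_{A\subset[1:n]}\!\!\mu_A(w_A,z)\,q_{-A}(w_{-A}).
\]
Both sums include $A=\emptyset$. The bracket is nonnegative, since $q_Aq_{-A}\le2q/M$. Summing over $z$ gives $q(w)$. So $T$ maps the set continuously into itself, and it has a fixed point $\mu$.

Let $(\tilde\W,W_{n+1})$ have law $\mu$. Every split of the $n+1$ inputs into two nonempty groups has the form $A\cup\{n+1\}$ and $[1:n]\setminus A$, with $A\subset[1:n]$. As $\mu\ge M'\mu_Aq_{-A}$, Condition \eqref{c2} holds with constant $M'$.

Integrating $z^2$ in the identity $\mu=T\mu$ gives $\E(W_{n+1}^2)\le2+2^nM'\,\E(W_{n+1}^2)$. Since $2^nM'\le1/2$, we get $\E(W_{n+1}^2)\le4$. Next, we integrate $(g(w)-z)^2$. The first term of $T\mu$ contributes nothing. In the others, we use $(g-z)^2\le2g^2+2z^2$ and \eqref{split}. This yields
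\[
\E\big((g-W_{n+1})^2\big)\le2^nM'\,(4+8)=6M.
\]
Take $Y=g-W_{n+1}$. The law of $\tilde\W$ is still $q$, and $H_A^0$ depends only on the law of the inputs in $A$. So the components of $Y$ are those of $g$, together with $\E(W_{n+1})-W_{n+1}$. Thus $Y$ has order $n$, it is nonconstant by uniqueness of the HOFD, and $\VS_u\ge v/(6M)$.
\end{proof}

\subsection{Attainable values}

\begin{proof}[Proof of Theorem \ref{universal}]
The entries of a component matrix sum to $1$, and they vanish on strictly nested pairs. The nonzero components are centered and linearly independent, since a linear relation between them would be a second HOFD of the zero function. So the matrix is admissible.

Conversely, let $\Gamma$ be admissible. Let $I=\{u:\Gamma_{uu}>0\}$, where each index is its own label. Let $R$ be the correlation matrix of $\Gamma$ on $I$, and let $\tau=\lambda(\Gamma)/2^{p+2}$. By Lemma~\ref{sharing}, the functions $\eta_u=\Gamma_{uu}^{1/2}\zeta_u$ belong to $H_u^0$ and have covariance matrix $\Gamma$. They are the components of their sum, which has variance $1$. It remains to pass to the step copula.
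\end{proof}

\begin{proof}[Proof of Corollary \ref{ranges}]
(a) The component $\eta_{[1:p]}$ is orthogonal to all the others. So $S_{[1:p]}=\VS_{[1:p]}\in[0,1]$. If this value is $1$, the other components sum to zero, and hence vanish. This case occurs for independent inputs.

Now let $s\in\mathbb R^{\cS}$ have sum $1$, with $0\le s_{[1:p]}<1$. Join two nonempty proper subsets of $[1:p]$ when neither contains the other. This graph is connected: the singletons are pairwise adjacent, and $u$ is adjacent to $\{i\}$ for $i\notin u$. Let $\mathcal L$ be its Laplacian. On the proper subsets, set $\Gamma=\operatorname{diag}(s)+t\mathcal L$. The form $\operatorname{diag}(s)$ is positive on the nonzero constant vectors, which span the kernel of $\mathcal L$. So this matrix is positive definite for $t$ large. Adding the diagonal entry $s_{[1:p]}$ gives an admissible matrix with row sums $s$.

(b) The components along a chain are orthogonal, so the inequalities follow from Bessel's inequality. Conversely, it is enough to approximate a point $x$ whose entries are positive and whose chain sums are less than $1$. Let $t_u$ be the largest sum of $x$ along a chain with top element $u$, and let $t=\max_ut_u<1$. In $L^2([0,t])$, let $e_u$ be the normalized indicator of $[t_u-x_u,t_u]$. If $v\subset u$, then $t_v\le t_u-x_u$, so $e_u\perp e_v$. Also, $\langle e_u,1\rangle=y_u$, where $y_u=\sqrt{x_u}$.

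By the Cauchy--Schwarz inequality, the Gram matrix $\Xi$ of the $e_u$ satisfies $t\,\Xi\succeq yy^\top$. Therefore $R_0=t\,\Xi+(1-t)\mathrm{Id}$ is a positive definite correlation matrix that vanishes on strictly nested pairs, and $y^\top R_0^{-1}y<1$.

Let $R_\theta$ be obtained by adding $\theta\ge0$ to the two entries indexed by the pair $\{1\},\{2\}$. Let $\theta^*<\infty$ be the first value at which $R_\theta$ is singular, and let $z\neq0$ be in the kernel of $R_{\theta^*}$. After an arbitrarily small change of $y$, we have $z^\top y\ne0$ and still $y^\top R_0^{-1}y<1$. Then
\[
y^\top R_\theta^{-1}y\ge\frac{(z^\top y)^2}{z^\top R_\theta z}\longrightarrow\infty\qquad\text{as }\theta\uparrow\theta^*.
\]
So $y^\top R_\theta^{-1}y=1$ for some $\theta<\theta^*$. After a second arbitrarily small change of $y$, within this ellipsoid, the vector $a=R_\theta^{-1}y$ has no zero entry. The matrix $\Gamma_{uv}=a_ua_v(R_\theta)_{uv}$ is admissible. It has $S_u=a_uy_u$ and $\VS_u=a_u^2$, so $\rho_u^2=y_u^2$.
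\end{proof}

\begin{proof}[Proof of Theorem \ref{interval}]
The space $H_A$ contains $\eta_u$ for $u\subseteq A$, and it is orthogonal to $\eta_u$ for $u\supset A$. This gives the two inequalities.

For the converse, take Euclidean vectors $(e_u)_{u\in\cS}$ with Gram matrix $\Gamma$, and let $y=\sum_ue_u$. The spaces $E_-=\Span\{e_u:u\subseteq A\}$ and $E_+=\Span\{e_u:u\supset A\}$ are orthogonal. Write $y=y_-+y_++y_0$, with $y_\pm\in E_\pm$ and $y_0\perp E_-+E_+$. The interval in the statement is $[\,|y_-|^2,\ |y_-|^2+|y_0|^2\,]$.

Let $e$ be a unit vector orthogonal to all the $e_u$, and let $e_*=y_0+te$ with $t>0$. Apply Lemma~\ref{sharing} to the correlation matrix of the nonzero $e_u$ and of $e_*$, where $e_u$ has label $u$ and $e_*$ has label $A$. These vectors are linearly independent. As $e_*\perp E_+$, property (iii) applies to every $\zeta_u$. So the model $Y=\sum_u|e_u|\zeta_u$ has component matrix $\Gamma$. By (iv), as $\tau\to0$, its index $\Scl_A$ tends to the squared norm of the projection of $y$ onto $E_-+\mathbb Re_*$, that is, to
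\[
|y_-|^2+\frac{|y_0|^4}{|y_0|^2+t^2}.
\]
These values are dense in the interval as $t$ ranges over $(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
We first recall why a HOFD with polynomial components is unique for nondegenerate Gaussian inputs. Suppose that polynomials $g_v\in H_v^0$ sum to zero, and let $u$ be maximal with $g_u\ne0$. Setting $x_{-u}=0$ writes $g_u$ as a sum of polynomials in proper subvectors of $x_u$. Then $g_u$ is orthogonal to itself, a contradiction.

Let $h_k$ be the normalized Hermite polynomials. We use standard facts on Wiener chaoses~\cite{janson}. Chaoses of different degrees are orthogonal, and the $k$th chaos is isometric to the space of symmetric $k$-tensors. In this isometry, $h_k(G)$ corresponds to $G^{\otimes k}$ for a standard Gaussian variable $G$.

Let $\mathcal O\subset\mathbb R^{3p}$ be the open set of parameters $\omega=(v_i,s_i,c_i)_i$ satisfying the assumptions. For $\omega\in\mathcal O$, define $\theta_i\in(0,\pi/2)$, $a_i$ and $b_i$ by
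\[
\cos^4\theta_i=c_i,\qquad a_i=s_i/\sqrt{c_i},\qquad b_i=\sqrt{v_i-a_i^2}.
\]
Let $G_1,G_2,\xi_1,\dots,\xi_p$ be independent standard Gaussian variables. For $0\le\delta<1$, set
\[
X_i^\delta=\sqrt{1-\delta^2}\,(G_1\cos\theta_i+G_2\sin\theta_i)+\delta\xi_i,\qquad
\eta_i^\delta=a_ih_2(X_i^\delta)+b_ih_3(X_i^\delta),
\]
and $F_i^\delta=\Span\{h_2(X_i^\delta),h_3(X_i^\delta)\}$. For $i<j\le3$, let $E_{ij}^\delta$ be the sum of the second and third chaoses of $(X_i^\delta,X_j^\delta)$. Let $\Pi_{ij}^\delta$ be the orthogonal projection onto $E_{ij}^\delta\cap(F_i^\delta+F_j^\delta)^\perp$. Since $\theta_1,\theta_2,\theta_3$ are distinct, these three Gaussian pairs are nondegenerate, even at $\delta=0$. So $\Pi_{ij}^\delta$ depends continuously on $(\omega,\delta)$.

At $\delta=0$, the three spaces $E_{ij}^0$ are equal to the sum $E$ of the second and third chaoses of $(G_1,G_2)$. The squares of three pairwise nonproportional linear forms in two variables are linearly independent, and so are their cubes. Hence the sum $F_1^0+F_2^0+F_3^0$ is direct, and the three spaces $F_i^0+F_j^0$, $i<j\le3$, have zero intersection. This intersection is the kernel on $E$ of $\Pi=\Pi_{12}^0+\Pi_{13}^0+\Pi_{23}^0$. So $\Pi$ is invertible on $E$, and we can define
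\[
U=\Pi^{-1}\Big(h_2(G_1)-\sum_{i=1}^p\eta_i^0\Big),\qquad
Y^\delta=\sum_{i=1}^p\eta_i^\delta+\sum_{i<j\le3}\Pi_{ij}^\delta U.
\]
By construction, $Y^0=h_2(G_1)$.

For $\delta>0$, the vector $\X^\delta$ is nondegenerate. The variable $\Pi_{ij}^\delta U$ is a polynomial of degree at most $3$ in $(X_i^\delta,X_j^\delta)$. It is orthogonal to $h_k(X_i^\delta)$ and $h_k(X_j^\delta)$ for all $k\ge0$, so it belongs to $H_{ij}^0$. Thus the formula defining $Y^\delta$ is its HOFD, and
\[
\VS_i=\frac{\|\eta_i^\delta\|^2}{\|Y^\delta\|^2},\qquad
S_i=\frac{\langle\eta_i^\delta,Y^\delta\rangle}{\|Y^\delta\|^2},\qquad
\Scl_i=\frac{\sum_{k=2}^3\langle h_k(X_i^\delta),Y^\delta\rangle^2}{\|Y^\delta\|^2}.
\]
Let $\Phi_\delta(\omega)$ be the vector of these right-hand sides. At $\delta=0$, they equal $a_i^2+b_i^2$, $a_i\cos^2\theta_i$ and $\cos^4\theta_i$. So $\Phi_0(\omega)=\omega$.

Let $\omega^*$ be the target, and take a closed ball in $\mathcal O$ centered at $\omega^*$. On this ball, $\Phi_\delta$ is continuous for small $\delta$, and it converges uniformly to the identity. So, for small $\delta>0$, the map $\omega\mapsto\omega^*+\omega-\Phi_\delta(\omega)$ sends the ball into itself. By Brouwer's theorem it has a fixed point, at which $\Phi_\delta(\omega)=\omega^*$.
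\end{proof}

\subsection{Dependence on $M$}

\begin{proof}[Proof of Theorem \ref{size}]
\emph{Upper bound.} Assume that $\E(Y)=0$ and $V(Y)=1$. Fix $A\in\cS$ with $|A|\le d$. Let $P'=P_{\X_A}\otimes P_{\X_{-A}}$, so that $P'\le P_{\X}/M$. If $v\not\supseteq A$, the integral of $\eta_v$ with respect to $P_{\X_{-A}}$ is a square-integrable function of $\X_{A\cap v}$, and $A\cap v\subset A$. So $\eta_A$ and $\eta_v$ are orthogonal in $L^2(P')$. As in~\cite{stone,cgp12}, this gives
\[
\Big\|Y-\sum_{v\supset A}\eta_v\Big\|^2\ge M\int\Big(\eta_A+\sum_{v\not\supseteq A}\eta_v\Big)^2dP'\ge M\|\eta_A\|^2.
\]
Let $n_k$ be the maximum of $1$ and of the norms $\|\eta_A\|$ with $|A|\ge k$. Then $n_{d+1}=1$, and the triangle inequality gives $n_k\le2^pM^{-1/2}n_{k+1}$. The upper bound follows by iteration.

\emph{Lower bound.} We may assume that $u=[1:k]$. The product of $k$ independent uniform signs has $\VS_u=1$, and independent inputs satisfy \eqref{c2} with every constant in $(0,1]$. This settles the case $M>2^{-p^2}$.

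Otherwise, set $M_{d+1}=M$ and $M_n=2^{n+1}M_{n+1}$ for $n=d,\dots,k$. As $d<p$, we have $M_n\le2^{p^2}M\le1$. Start from the product of $k$ signs, with the constant $M_k$, and apply Lemma~\ref{amplify} for $n=k,\dots,d$. We obtain $d+1$ inputs satisfying \eqref{c2} with constant $M$, and a model of order $d$ with
\[
\VS_u\ge\prod_{n=k}^d\frac1{6M_n}\ge\left(\frac1{6\cdot2^{p^2}M}\right)^{d-k+1}.
\]
Appending independent inputs changes neither \eqref{c2} nor the components. We conclude by passing to the step copula.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ellipse}]
Assume that $\E(Y)=0$ and $V(Y)=1$. Set $a=\eta_u$ and $b=Y-a$. If $a$ or $b$ is zero, both sides of the inequality vanish. Otherwise, $a$ and $b$ are linearly independent. Let $1/k$ be the squared sine of their angle. We have
\[
\|a\|^2=\VS_u,\qquad\langle a,b\rangle=\CS_u,\qquad\|a\|^2\|b\|^2-\langle a,b\rangle^2=\VS_u-S_u^2.
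\]
Therefore
\begin{equation}\label{conic}
\CS_u^2=(k-1)(\VS_u-S_u^2).
\end{equation}
Each model $a+tb$ has order $d$ and has $a$ as its component of index $u$. The largest variance part among these models is $k$. So $\VS_u\le k\le K$, which proves the inequality.

Conversely, choose a model with $\VS_u>1$ close to $K$, so that $k$ is close to $K$. Attach to each input $X_i$, $i\in u$, an independent uniform sign $\epsilon_i$, for instance by replacing $X_i$ with $\epsilon_ie^{X_i}$. This preserves \eqref{c1}, \eqref{c2} and the components. The product of these signs lies in $H_u^0$, and it is orthogonal to $a$ and $b$. By adding a multiple of it to $a$, we reach every smaller value of $k$ above $1$.

Fix such a pair $(a,b)$, and let $Y$ run over the unit circle of $\Span\{a,b\}$, with polar angle $\phi$. The pair $(\VS_u,\CS_u)$ is a nonconstant affine function of $(\cos2\phi,\sin2\phi)$, and it stays on the ellipse \eqref{conic}. Hence it covers this ellipse. The union of these ellipses for $1<k<K$ is dense in the region of the statement.

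Finally, the inequality can be written as $\VS_u^2-(2S_u+K-1)\VS_u+KS_u^2\le0$. It has a solution in $\VS_u$ if and only if $(2S_u+K-1)^2\ge4KS_u^2$, that is, $|2S_u-1|\le\sqrt K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sample}]
Theorem~\ref{size} gives a step copula and a centered model $f$ of order $d$ with $\|f_u\|=1$ and $\|f\|^2\le1/\kappa$. The model $f_u$ has $S_u=1$, and the model $f_u-f$ has $S_u=0$. Both have variances in $[1/4,9/4]$. The Kullback--Leibler divergence between the two laws of the sample is $n\|f\|^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. No estimate is at distance less than $1/2$ from both $0$ and $1$. Hence the two error probabilities sum to at least $1/2$.
\end{proof}

\end{document}
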